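\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Notes on Endpoint Estimates in Residual Minimisation\\ with Exact Boundary Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For ansatz functions with exact Dirichlet values, the $L^p$ norm of the residual of the Poisson equation controls the error in $W^{2,p}$ whenever $1<p<\infty$. For $p=1$ and $p=\infty$ the underlying regularity estimate is false. We show that it nevertheless holds for shallow neural networks multiplied by a smooth distance function, with a constant that depends on the network only through its width $n$. The two endpoints behave very differently: the constant is of order $\log n$ for $p=1$ and of order $n$ for $p=\infty$. The upper bounds are uniform in the activation function and need neither bounded weights nor separated directions. Both orders are attained by $\tanh$ and by $\mathrm{ReLU}^k$ networks. We deduce a posteriori and quasi-optimality estimates in $W^{2,1}$ and $W^{2,\infty}$.
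\end{abstract}

\section{Introduction}
Physics informed neural networks approximate the solution of a PDE by minimising a norm of its residual. Boundary values can be penalised or, as proposed by \citet{lagaris}, built into the ansatz functions. \citet{mz} showed that in the second case the residual of the Poisson equation controls two full derivatives of the error. They prove this for residuals measured in $L^2$ and, in their Section~2.3, in $L^p$ with $1<p<\infty$.

The two excluded exponents are of independent interest. Residual minimisation in $L^1$ was studied by \citet{guermond} for first order equations, and \citet{wang} advocate training networks with an $L^\infty$ loss. Moreover, $p=\infty$ is the exponent that would certify second derivatives pointwise. Elliptic regularity fails at both endpoints, so no estimate can hold for all parametric classes. We ask whether it fails for the networks themselves.

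Our main contribution is the answer for one hidden layer. For width $n$ the endpoint estimates hold with constants of order $\log n$ in $L^1$ and $n$ in $L^\infty$, and these orders are optimal, see Theorems~\ref{thm:apost} and~\ref{thm:sharp}.

\subsection{Residual minimisation in $L^1$ and $L^\infty$}
We consider the Dirichlet problem
\begin{equation}\label{eq:dir}
-\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega
\end{equation}
with solution $u_f$, together with ansatz functions $u_\theta=L\cdot N_\theta+G$. Here $N_\theta$ is a network, $L$ vanishes on $\partial\Omega$ and $G$ extends $g$. The error $u_\theta-u_f$ has zero boundary values, so it is controlled by the residual as soon as
\begin{equation}\label{eq:cz}
\norm{v}_{W^{2,p}(\Omega)}\le C_p\norm{\Delta v}_{L^p(\Omega)}
\end{equation}
holds for functions $v$ that vanish on $\partial\Omega$. The constant $C_p$ grows like $1/(p-1)$ as $p\to1$ and like $p$ as $p\to\infty$. The failure of~\eqref{eq:cz} at the endpoints is an instance of the theorems of \citet{ornstein} and \citet{dlm}. We prove that for $\tanh$ networks $N$ with one hidden layer of width $n$, and for many other activations,
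\[
\sup_N\frac{\norm{LN}_{W^{2,1}(\Omega)}}{\norm{\Delta(LN)}_{L^1(\Omega)}}\asymp\log n,
\qquad
\sup_N\frac{\norm{LN}_{W^{2,\infty}(\Omega)}}{\norm{\Delta(LN)}_{L^\infty(\Omega)}}\asymp n
\qquad(n\to\infty).
\]

The classical substitute for~\eqref{eq:cz} at the endpoints loses the logarithm of a stronger norm, as in \citet{bkm}. For polynomials, an inverse inequality turns this into the logarithm of the degree, and lower bounds in terms of the degree for Ornstein's problem are given by \citet{kw}. Networks with free weights do not in general satisfy inverse inequalities, see \citet{hong}. For them this argument only gives constants that blow up with the weights.

Since the work of \citet{mz}, error estimates in Hilbertian Sobolev norms have been developed by \citet{zmm} and \citet{bonito}. \citet{tepakbong} prove a priori $H^2$ bounds for boundary adapted networks, and \citet{ling} prove discrete $H^2$ stability on restricted classes of networks. \citet{woj} finds a logarithmic loss of regularity for harmonic functions with Barron boundary values. We are not aware of an earlier endpoint estimate that is uniform in the weights.

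\paragraph{Sums of Ridge Functions}
Our upper bounds use only that $N_\theta$ is a sum of $n$ ridge functions $\phi_j(w_j\cdot x)$. Such a sum is annihilated by a product of $n$ operators acting along the hyperplanes $w_j^\perp$. This classical device appears in \citet{ds} and \citet{bp}, and spaces of ridge sums with fixed directions were studied by \citet{pss}. The difficulty here is that directions may nearly coincide, so that the summands can be arbitrarily large compared to their sum. For $p=1$ we combine the weak type estimate for singular integrals with a bound on pairwise interactions, similar in spirit to the functional of \citet{glimm}. For $p=\infty$ we sort the directions by the farthest point rule of \citet{gonzalez} and show that each direction contributes a bounded amount.

\subsection{Organisation}
Section~\ref{sec:results} states the basic inequality, derives the error estimates and proves their optimality. The basic inequality is proved in Section~\ref{sec:ridge}, first in the interior and then up to the boundary.

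\subsection{Notation}
We write $B_r(x)$ for open balls, $B_r=B_r(0)$ and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. Matrices carry the Frobenius norm, and $\norm\cdot_p$ is the norm of $L^p(\R^d)$. For $n\ge1$ we set
\[
\cR_n=\Big\{x\mapsto\sum_{j=1}^n\phi_j(w_j\cdot x)\;\Big|\;|w_j|=1,\ \phi_j\in W^{2,\infty}_{\mathrm{loc}}(\R)\Big\},
\qquad \kappa_1(n)=\log(n+1),\qquad\kappa_\infty(n)=n .
\]
The class $\cR_n$ contains all networks $\sum_{j\le n}c_j\sigma(a_j\cdot x+b_j)$ of width $n$ with activation $\sigma\in W^{2,\infty}_{\mathrm{loc}}(\R)$. Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the weights, and they depend on the activation only in Section~\ref{sec:sharp}.

We identify a finite measure $\mu$ with its convolution operator and with its Fourier transform $m$, the symbol. We write $\norm\mu$ for the total variation and $\norm\mu_*=\int(1+|x|)\,\mathrm d|\mu|$. Both norms are submultiplicative, and the first is invariant under linear changes of variables in the symbol. The Cauchy--Schwarz inequality gives
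\begin{equation}\label{eq:bernstein}
\norm{\mu}\le\norm{\mu}_*\le C\norm{m}_{H^{d+1}(\R^d)} .
\end{equation}

\section{Endpoint Estimates for Residual Minimisation}\label{sec:results}

\subsection{$W^{2,1}$ and $W^{2,\infty}$ Estimates with Exact Boundary Values}
We prove two estimates. The first bounds the error by the value of the loss, and the second bounds it by the best approximation error.

\begin{setting}\label{set}
Let $d\ge2$ and let $\Omega\subseteq\R^d$ be a bounded domain with $C^\infty$ boundary. Let $L\in C^\infty(\overline\Omega)$ be positive in $\Omega$, with $L=0$ and $\nabla L\ne0$ on $\partial\Omega$. For some $\alpha\in(0,1)$ let $f\in C^{0,\alpha}(\overline\Omega)$ and $G\in C^{2,\alpha}(\overline\Omega)$ with $G|_{\partial\Omega}=g$, and put $M=\norm{f+\Delta G}_{C^{0,\alpha}(\overline\Omega)}$. Let $\Theta$ be a parameter set with $u_\theta=LN_\theta+G$ and $N_\theta\in\cR_n$ for all $\theta\in\Theta$. For $p\in\{1,\infty\}$ the loss is
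\[
\cL_p\colon\Theta\to\R,\qquad\cL_p(\theta)=\norm{\Delta u_\theta+f}_{L^p(\Omega)} .
\]
\end{setting}

Both estimates follow from the next inequality, which we prove in Section~\ref{sec:ridge}. The function $h$ in it accounts for the data.

\begin{proposition}\label{prop:main}
Let $\Omega$, $L$ and $p$ be as in Setting~\ref{set}. There is $C=C(\Omega,L)$ such that for all $N\in\cR_n$, $h\in C^3(\overline\Omega)$ and $\Lambda\ge2$ the function $v=L(N-h)$ satisfies
\[
\norm{v}_{W^{2,p}(\Omega)}\le C\big(\kappa_p(n)+\log\Lambda\big)\big(\norm{\Delta v}_{L^p(\Omega)}+\Lambda^{-1}\norm h_{C^3(\overline\Omega)}\big).
\]
In particular,
\begin{equation}\label{eq:hom}
\norm{LN}_{W^{2,p}(\Omega)}\le C\kappa_p(n)\norm{\Delta(LN)}_{L^p(\Omega)}\quad\text{for all }N\in\cR_n .
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:apost}
In Setting~\ref{set} there is $C=C(\Omega,L,\alpha)$ such that every $\theta\in\Theta$ with nonzero loss satisfies
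\begin{align*}
\norm{u_\theta-u_f}_{W^{2,1}(\Omega)}&\le C\Big(\log(n+1)+\log\Big(2+\frac M{\cL_1(\theta)}\Big)\Big)\cL_1(\theta),\\
\norm{u_\theta-u_f}_{W^{2,\infty}(\Omega)}&\le C\Big(n+\log\Big(2+\frac M{\cL_\infty(\theta)}\Big)\Big)\cL_\infty(\theta).
\end{align*}
\end{theorem}

\begin{proof}
Extend $F=f+\Delta G$ to $\R^d$ and mollify it at a scale $\varepsilon\in(0,1/2]$. The result $F_\varepsilon$ satisfies $\norm{F-F_\varepsilon}_{C^{0,\alpha/2}}\le CM\varepsilon^{\alpha/2}$ and $\norm{F_\varepsilon}_{C^3}\le CM\varepsilon^{-3}$. Let $v_\varepsilon$ solve $-\Delta v_\varepsilon=F_\varepsilon$ with zero boundary values and put $h=v_\varepsilon/L$. Schauder theory \citep[Chapter~6]{gt} gives
\[
\norm{u_f-G-v_\varepsilon}_{C^2(\overline\Omega)}\le CM\varepsilon^{\alpha/2},\qquad
\norm h_{C^3(\overline\Omega)}\le C\norm{v_\varepsilon}_{C^4(\overline\Omega)}\le CM\varepsilon^{-3}.
\]
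We have $\Delta(L(N_\theta-h))=(\Delta u_\theta+f)+(F_\varepsilon-F)$. Hence Proposition~\ref{prop:main} with $\Lambda=\varepsilon^{-4}$ yields
\[
\norm{u_\theta-u_f}_{W^{2,p}(\Omega)}\le C\big(\kappa_p(n)+\log(1/\varepsilon)\big)\big(\cL_p(\theta)+M\varepsilon^{\alpha/2}\big).
\]
It remains to choose $\varepsilon^{\alpha/2}=(2+M/\cL_p(\theta))^{-1}$.
\end{proof}

\begin{remark}\label{rem:conv}
Apart from $C$, the bounds involve only the width, the data and the loss. For networks of growing width $n$ and arbitrary weights they give convergence in $W^{2,1}$ if $\cL_1=o(1/\log n)$, and convergence in $W^{2,\infty}$ if $\cL_\infty=o(1/n)$.
\end{remark}

The second estimate is the endpoint counterpart of the C\'ea type bound of \citet{mz}.

\begin{theorem}\label{thm:cea}
In Setting~\ref{set} let $\theta\in\Theta$ and $\gamma=\cL_p(\theta)-\inf_\Theta\cL_p$. Then
\[
\norm{u_\theta-u_f}_{W^{2,p}(\Omega)}\le C\kappa_p(n)\Big(\gamma+\inf_{\tilde\theta\in\Theta}\norm{u_{\tilde\theta}-u_f}_{W^{2,p}(\Omega)}\Big),\qquad C=C(\Omega,L).
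\]
\end{theorem}

\begin{proof}
For $\tilde\theta\in\Theta$ we have $N_\theta-N_{\tilde\theta}\in\cR_{2n}$, so~\eqref{eq:hom} gives
\[
\norm{u_\theta-u_{\tilde\theta}}_{W^{2,p}(\Omega)}\le C\kappa_p(n)\big(\cL_p(\theta)+\cL_p(\tilde\theta)\big)\le C\kappa_p(n)\big(\gamma+2\cL_p(\tilde\theta)\big).
\]
Now use $\cL_p(\tilde\theta)\le C\norm{u_{\tilde\theta}-u_f}_{W^{2,p}(\Omega)}$ and the triangle inequality.
\end{proof}

\subsection{Optimality of the Dependence on the Width}\label{sec:sharp}
The orders $\log n$ and $n$ are already attained by the usual activation functions. Case (a) below includes $\tanh$, the logistic function, softplus, GELU and the Gaussian.

\begin{theorem}\label{thm:sharp}
Let $\Omega$, $L$ and $p$ be as in Setting~\ref{set}. Assume that
\begin{itemize}
\item[(a)] $\sigma\in C^\infty(\R)$ is not affine and $\sigma''(t)\to0$ as $|t|\to\infty$, or
\item[(b)] $\sigma(t)=\max(t,0)^k$ for an integer $k\ge2$.
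\end{itemize}
Then there is $c>0$ such that for every large $n$ some network $N$ of width $n$ with activation $\sigma$ satisfies
\[
\norm{\Delta(LN)}_{L^p(\Omega)}\le1\qquad\text{and}\qquad\norm{LN}_{W^{2,p}(\Omega)}\ge c\,\kappa_p(n).
\]
\end{theorem}

\begin{proof}
We may assume $0\in\Omega$.

\emph{The case $p=\infty$.} There is a univariate network $\phi$ of fixed width such that $\phi''$ is bounded, tends to zero at infinity, and is continuous at $0$ with $\phi''(0)=1$. We take a multiple of a translate of $\sigma$ in case (a), and of a B-spline in case (b). Choose distinct angles $\vartheta_1,\dots,\vartheta_m\in(0,\pi/8)$ and put $w_j=e_1\cos\vartheta_j+e_2\sin\vartheta_j$ and $w_j'=-e_1\sin\vartheta_j+e_2\cos\vartheta_j$. The network
\[
N(x)=\sum_{j=1}^m\varepsilon^{2j}\big(\phi(\varepsilon^{-j}w_j\cdot x)-\phi(\varepsilon^{-j}w_j'\cdot x)\big)
\]
has width at most $Cm$. We fix $m$ and let $\varepsilon\to0$. Since $\phi(t)=o(t^2)$ and $\phi'(t)=o(|t|)$ at infinity, $N\to0$ in $C^1(\overline\Omega)$. Thus $D^2(LN)-LD^2N\to0$ uniformly. The Hessian of $N$ is continuous at $0$, and $\partial_{11}N(0)=\sum_j\cos2\vartheta_j\ge m/2$. On the other hand,
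\[
\Delta N(x)=\sum_{j=1}^m\big(\phi''(\varepsilon^{-j}w_j\cdot x)-\phi''(\varepsilon^{-j}w_j'\cdot x)\big).
\]
The $2m$ directions are pairwise non-parallel, but they span only a plane, so we write $x'=(x_1,x_2)$. There is $c_m>0$ such that, for each $x$, all but at most one of the directions $w$ satisfy $|w\cdot x|\ge c_m|x'|$. Also, at most one $j$ satisfies $\varepsilon^{1/2}\le\varepsilon^{-j}|x'|<\varepsilon^{-1/2}$. Apart from these two exceptional indices, both arguments in the $j$th summand have modulus at most $\varepsilon^{1/2}$, or both have modulus at least $c_m\varepsilon^{-1/2}$. Such summands tend to zero uniformly. Hence $\norm{\Delta N}_\infty\le4\norm{\phi''}_{L^\infty(\R)}+o(1)$, and a constant multiple of $N$ has the required properties.

\emph{The case $p=1$.} Let $E$ be the fundamental solution of the Laplacian, $\omega_\varepsilon$ a radial mollifier and $\chi\in C_c^\infty(\Omega)$ a radial function that equals one near $0$. For small $\varepsilon$,
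\begin{equation}\label{eq:fund}
v_\varepsilon=\chi\cdot(E*\omega_\varepsilon)\quad\text{satisfies}\quad
\norm{\Delta v_\varepsilon}_1+\norm{v_\varepsilon}_{W^{1,1}}\le C,\qquad\norm{D^2v_\varepsilon}_1\ge c\log(1/\varepsilon).
\end{equation}
Every $C^l$ norm of $v_\varepsilon/L\in C^\infty_c(\Omega)$ is polynomial in $1/\varepsilon$. Truncating its Fourier series on a cube containing $\overline\Omega$, we approximate it within distance one in $C^2$ by at most $\varepsilon^{-C}$ plane waves, with frequencies and amplitudes at most $\varepsilon^{-C}$. On a bounded interval, each of their profiles is approximated in $W^{2,\infty}$ to accuracy $\varepsilon^{C}$ by a Taylor polynomial of degree at most $\varepsilon^{-C'}$. It is also approximated to this accuracy by a spline of degree $k$ with at most $\varepsilon^{-C'}$ simple knots.

In case (b) the splines are networks. In case (a) the activation is not a polynomial. Thus $t^j$ is a $C^2$ limit of networks of width $j+1$, namely of multiples of difference quotients of $a\mapsto\sigma(at+b)$ at $a=0$, where $\sigma^{(j)}(b)\ne0$; compare \citet{pinkus}. In both cases we obtain a network $N$ of width at most $\varepsilon^{-C''}$ with $\norm{LN-v_\varepsilon}_{W^{2,\infty}(\Omega)}\le C$. The claim follows from~\eqref{eq:fund} with $\varepsilon=n^{-1/C''}$.
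\end{proof}

\begin{remark}
We record three consequences and limitations.
\begin{itemize}
\item[(i)] Take $f=0$, $G=0$ and the networks $N/\kappa_p(n)$. This shows that $o$ cannot be replaced by $O$ in Remark~\ref{rem:conv}.
\item[(ii)] The logarithm involving $M$ in Theorem~\ref{thm:apost} is needed as well. Take $N_\theta=0$, $G=0$ and $u_f=v_\varepsilon$ for $p=1$. For $p=\infty$ take $u_f=\tilde v_\varepsilon:=\chi\,x_1x_2\log(|x|^2+\varepsilon^2)$. Then the loss is bounded, $M\le\varepsilon^{-C}$, and the error is of order $\log(1/\varepsilon)$.
\item[(iii)] The extremal networks for $p=\infty$ have very large inner weights. For smooth activations and moderate weights, logarithmic interpolation can give a better bound than ours. Our result says that the deterioration caused by growing weights stops at order $n$.
\end{itemize}
\end{remark}

\subsection{Failure for Penalised Boundary Values and for Two Hidden Layers}
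Inequality~\eqref{eq:hom} relies on both features of the ansatz class.

\begin{remark}[Penalised boundary values]
Let $\Omega$ be the unit disc and $n\ge3$. Homogeneous polynomials of degree $n-1$ in two variables lie in $\cR_n$. In particular this holds for $N=\operatorname{Re}(x_1+ix_2)^{n-1}$, which is harmonic, is bounded by one, and has $\norm{D^2N}_{L^p(\Omega)}\asymp n^{2-1/p}$. For the loss $\norm{\Delta N}_{L^p(\Omega)}+\tau\norm N_{L^p(\partial\Omega)}$ with fixed $\tau$, the constants on $\cR_n$ are therefore at least of order $n$ and $n^2$, in place of $\log n$ and $n$.
\end{remark}

\begin{remark}[Two hidden layers]
With a second hidden layer there is no bound that is uniform in the activation, even at fixed width. A first layer with activation $t^2$ produces $|x|^2$ and $x_1x_2$. The function $v_\varepsilon$ has the form $\phi(|x|^2)$. The function $\tilde v_\varepsilon$ has the form $x_1x_2\phi'(|x|^2)$, which is the $C^2$ limit of $s^{-1}(\phi(|x|^2+sx_1x_2)-\phi(|x|^2))$ as $s\to0$. Used in place of $N$, these functions violate~\eqref{eq:hom} for $p=1$ and $p=\infty$, respectively, as $\varepsilon\to0$.
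\end{remark}

\section{Estimates for Sums of Ridge Functions}\label{sec:ridge}
We now prove Proposition~\ref{prop:main}, beginning with its interior version.

\begin{proposition}\label{prop:int}
Let $p\in\{1,\infty\}$, $N\in\cR_n$, $h\in C^3(\overline{B_1})$ and $\Lambda\ge2$. Then $u=N-h$ satisfies, with $C=C(d)$,
\[
\norm{D^2u}_{L^p(B_{1/8})}\le C\big(\kappa_p(n)+\log\Lambda\big)\big(\norm{\Delta u}_{L^p(B_1)}+\norm u_{L^p(B_1)}+\Lambda^{-1}\norm h_{C^3(\overline{B_1})}\big).
\]
\end{proposition}

\subsection{Averages along Hyperplanes}
The following preparations serve both exponents. We normalise the last bracket in Proposition~\ref{prop:int} to one, so that $\norm h_{C^3}\le\Lambda$. After merging summands, the directions $w_1,\dots,w_n$ of $N$ are pairwise non-parallel. Let $\pi_j$ be the orthogonal projection onto $w_j^\perp$. Then $s_{ij}=|\pi_iw_j|$ is the sine of the angle between $w_i$ and $w_j$. It equals the operator norm of $\pi_i-\pi_j$, and so the sine of the angle is a metric on lines.

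Let $U=\chi u$, where $\chi\in C_c^\infty(B_{3/4})$ equals one on $B_{1/2}$. Put $q=1+1/d$ if $p=1$ and $q=\infty$ if $p=\infty$. Writing $u$ as a Newtonian potential plus a harmonic function, we find
\begin{equation}\label{eq:U}
\norm{\Delta U}_p+\norm U_{W^{1,q}(\R^d)}\le C .
\end{equation}

Fix a radial function $\eta\in C_c^\infty(\R^{d-1})$, supported in $\{|y|\le1/8\}$, with $\eta\ge0$, $\int\eta=1$ and $0\le\hat\eta\le1$. A suitable convolution square has these properties. Define commuting convolution operators
\[
A_jF(x)=\int_{w_j^\perp}F(x-y)\,n^{d-1}\eta(ny)\,\mathrm dy,\qquad Q_0=I,\qquad Q_j=\prod_{i\le j}(I-A_i).
\]
Telescoping gives
\begin{equation}\label{eq:dec}
U=\sum_{j=1}^nA_jU_j+Y,\qquad U_j=Q_{j-1}U,\qquad Y=Q_nU .
\end{equation}
The operator $A_j$ fixes the $j$th summand of $N$, so $Q_nN=0$. The kernel of $Q_n$ is supported in $\overline{B_{1/8}}$. Hence $Y=-Q_nh$ on $B_{3/8}$, and
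\begin{equation}\label{eq:Y}
\norm Y_{C^3(B_{3/8})}\le\norm{Q_n}\,\Lambda .
\end{equation}

Finally, let $A$ be the convolution along a hyperplane $w^\perp$ with any kernel $a\in W^{1,1}(w^\perp)$. Then
\begin{equation}\label{eq:one}
\norm{D^2AF-(w\otimes w)A\Delta F}_q\le C\norm{\nabla a}_{L^1(w^\perp)}\norm{\nabla F}_q .
\end{equation}
Indeed, in an orthonormal basis containing $w$, every term of $D^2-(w\otimes w)\Delta$ contains a derivative along $w^\perp$, and this derivative can be put on $a$.

\subsection{The Interior Estimate in $L^1$}
We will take the logarithm of $\norm{Q_j}$, so we need to improve the trivial bound $2^j$.

\begin{lemma}\label{lem:Q}
We have $\norm{Q_j}\le Cn^{d+3}$ for all $j\le n$.
\end{lemma}

\begin{proof}
Since $Q_l=I-\sum_{j\le l}A_jQ_{j-1}$, it suffices to show $\norm{A_jQ_{j-1}}\le Cn^{d+2}$. Fix $j$ and relabel the indices below $j$ so that $s_{1j}\le\dots\le s_{j-1,j}$. This does not change $Q_{j-1}$. Telescoping again,
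\[
A_jQ_{j-1}=A_j-\sum_{k<j}A_jA_k\prod_{i<k}(I-A_i).
\]
In the symbol of the $k$th summand we substitute $\xi=n(\zeta'+s_{kj}^{-1}\zeta_dw_j)$ with $\zeta'\in w_j^\perp$ and $\zeta_d\in\R$. The symbol of $A_i$ becomes $\hat\eta(T_i\zeta)$, where $T_i\zeta=\pi_i\zeta'+s_{kj}^{-1}\zeta_d\pi_iw_j$. By the ordering, $|T_i\zeta|\le2|\zeta|$ for $i\le k$ and for $i=j$. Moreover $|T_j\zeta|=|\zeta'|$ and $|T_k\zeta|\ge|\zeta_d|-|\zeta'|$. So the factors belonging to $A_j$ and $A_k$, and likewise their derivatives, jointly decay rapidly in $\zeta$.

All undifferentiated factors lie in $[0,1]$. By the product rule, the derivatives of order $l\le d+1$ of the symbol are thus bounded by $Cn^l(1+|\zeta|)^{-d}$. By~\eqref{eq:bernstein}, each summand has norm at most $Cn^{d+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int} for $p=1$]
We show that the excess $X=\max(|D^2u|-|\Delta u|,0)$ has higher integrability. By Lemma~\ref{lem:Q} and~\eqref{eq:U} we have $\norm{\Delta U_j}_1+\norm{\nabla U_j}_q\le Cn^C$. Put $f_j=A_j\Delta U_j$. From~\eqref{eq:dec}, \eqref{eq:Y} and~\eqref{eq:one} we obtain on $B_{3/8}$
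\[
D^2u=H+R,\qquad H=\sum_{j=1}^nf_j\,w_j\otimes w_j,\qquad\norm R_{L^q(B_{3/8})}\le Cn^C\Lambda .
\]
The diagonal terms cancel in the identity
\[
|H|^2-(\tr H)^2=-\sum_{j\ne k}s_{jk}^2f_jf_k .
\]
We have $|f_j(x)|\le F_j(w_j\cdot x)$, where $F_j(t)=Cn^{d-1}\int_{\{w_j\cdot z=t\}}|\Delta U_j|$ satisfies $\norm{F_j}_{L^1(\R)}\le Cn^C$. On the plane spanned by $w_j$ and $w_k$, the map $x\mapsto(w_j\cdot x,w_k\cdot x)$ has Jacobian $s_{jk}$. Therefore
\[
s_{jk}\int_{B_1}|f_jf_k|\,\mathrm dx\le C\norm{F_j}_{L^1(\R)}\norm{F_k}_{L^1(\R)}\le Cn^C .
\]
It follows that $|H|\le|\tr H|+S$ with $\norm S_{L^2(B_1)}\le Cn^C$. Since $\tr H=\Delta u-\tr R$ and $q\le2$, we conclude that $\norm X_{L^q(B_{3/8})}\le K:=Cn^C\Lambda$, where we may assume $K\geq2$.

The Calder\'on--Zygmund weak type estimate \citep[Chapter~II]{stein} states that $|\{|D^2U|>t\}|\le Ct^{-1}\norm{\Delta U}_1$ for $t>0$. As $X\le|D^2U|$ on $B_{3/8}$, we get for every $T\ge1$
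\[
\int_{B_{3/8}}X\,\mathrm dx\le\int_{B_{3/8}}\min(X,T)\,\mathrm dx+T^{1-q}K^q\le C+C\log T+T^{1-q}K^q .
\]
The choice $T=K^{q/(q-1)}$ bounds this by $C(\log(n+1)+\log\Lambda)$. Finally, $|D^2u|\le|\Delta u|+X$.
\end{proof}

\subsection{The Interior Estimate in $L^\infty$}
The Hessian is obtained from the Laplacian through the symbol $m(\xi)=\xi\otimes\xi/|\xi|^2$. This is not the symbol of a finite measure, but near $n$ lines it agrees with one. Fix a smooth function $\beta\colon[0,\infty)\to[0,1]$ with $\beta=1$ on $[0,1]$ and $\beta=0$ on $[2,\infty)$. Put $\beta_k(\xi)=\beta(2^{-k}|\xi|)$ and $\psi_k=\beta_k-\beta_{k-1}$. Then $\psi_k$ is supported in $\{2^{k-1}\le|\xi|\le2^{k+1}\}$, and $\sum_{k\ge0}\psi_k=1$ for $|\xi|\ge1$. By scaling, $\norm{\beta_k}_*+\norm{m\psi_k}_*\le C$ for $k\ge0$.

\begin{lemma}\label{lem:mult}
There is a matrix valued measure $\mu$ with $\norm\mu_*\le Cn$ whose symbol equals $m$ on
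\[
\Sigma=\{\xi\in\R^d\mid|\xi|\ge1\text{ and }|\pi_j\xi|\le1\text{ for some }j\}.
\]
\end{lemma}

\begin{proof}
Relabel the directions so that each $w_j$ maximises, among the remaining ones, the distance $s_j=\min_{i<j}s_{ij}$ to its predecessors. With $s_1=\infty$ we have $s_1\ge s_2\ge\dots\ge s_n>0$. Let $k_j$ be the least integer $k\ge0$ with $s_j>2^{-k}$. The set $J_k=\{j\mid k_j\le k\}$ is an initial segment of $\{1,\dots,n\}$. Its directions are $2^{-k}$ separated, and every $w_i$ lies within distance $2^{-k}$ of one of them.

Put $b_j(\xi)=\beta(|\pi_j\xi|/3)$. This is the symbol of a Schwartz density on $w_j^\perp$, so $\norm{b_j}_*\le C$. Define
\[
m_j=\sum_{k\ge k_j}m\,\psi_k\,b_j\prod_{i<j}(1-b_i).
\]
Let $\xi\in\Sigma$ and $\psi_k(\xi)\ne0$. Then some $j\in J_k$ satisfies $|\pi_j\xi|\le1+2^{-k}|\xi|\le3$, and hence $b_j(\xi)=1$. Thus, at $\xi$,
\[
\sum_{j\in J_k}b_j\prod_{i<j}(1-b_i)=1-\prod_{j\in J_k}(1-b_j)=1 .
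\]
This shows that $\sum_jm_j=m$ on $\Sigma$. It remains to prove $\norm{m_j}_*\le C$.

If $\psi_kb_jb_i$ is nonzero at a point $\xi$, then $s_{ij}\le12/|\xi|\le24\cdot2^{-k}$. In the $k$th summand of $m_j$ we may therefore omit all factors $1-b_i$ that violate this inequality. The remaining $w_i$ are $2^{-k}$ separated, so there are at most $C(d)$ of them. Hence each of the five summands with $k_j\le k<k_j+5$ has norm at most $C$.

For $k\ge k_j+5$ we have $s_j>32\cdot2^{-k}$, so no factor remains. These summands add up to
\[
m(w_j)\,b_j\,(1-\beta_{k_j+4})+\sum_{k\ge k_j+5}\big(m-m(w_j)\big)\psi_kb_j .
\]
The first term has norm at most $C$. In the $k$th term of the series we substitute $\xi=\zeta'+2^k\zeta_dw_j$ with $\zeta'\in w_j^\perp$. Its support then lies in $\{|\zeta'|\le6,\ 1/4\le|\zeta_d|\le2\}$. Since $m$ is even and homogeneous of degree zero,
\[
m(\xi)-m(w_j)=m(2^{-k}\zeta'+\zeta_dw_j)-m(\zeta_dw_j),
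\]
which is $O(2^{-k})$ on this set together with all derivatives in $\zeta$. By~\eqref{eq:bernstein} the rescaled term has norm at most $C2^{-k}$. Undoing the substitution compresses the kernel, which does not increase $\norm\cdot_*$. Summing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int} for $p=\infty$]
Here the trivial bound $\norm{Q_j}\le2^n$ is enough. Let $W=2^l$ be the least power of two with $W\ge8^n\Lambda$, and let $P$ have the symbol $\beta_l=\beta_0+\psi_1+\dots+\psi_l$. By~\eqref{eq:U}, the low frequencies satisfy
\begin{equation}\label{eq:low}
\norm{D^2PU}_\infty\le C\norm U_\infty+Cl\norm{\Delta U}_\infty\le C(n+\log\Lambda).
\end{equation}
Let $P_j$ have the symbol $\beta(2|\pi_j\xi|/W)$. By~\eqref{eq:dec},
\begin{equation}\label{eq:high}
(I-P)U=V+(I-P)(Y+Z),\qquad V=(I-P)\sum_jP_jA_jU_j,\qquad Z=\sum_j(I-P_j)A_jU_j .
\end{equation}
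The operator $(I-P_j)A_j$ is a convolution along $w_j^\perp$ whose kernel has $W^{1,1}$ norm at most $Cn^2/W$. So~\eqref{eq:one} gives $\norm{D^2Z}_\infty\le Cn^32^n/W\le C$.

Next, write $Y=\chi'Y+(1-\chi')Y$, where $\chi'\in C_c^\infty(B_{3/8})$ equals one on $B_{5/16}$. For the first part we use~\eqref{eq:Y}. For the second we put both derivatives on the rapidly decaying kernel of $P$. This yields
\[
\norm{D^2(I-P)Y}_{L^\infty(B_{1/4})}\le CW^{-1}\big(\norm Y_{C^3(B_{3/8})}+\norm Y_\infty\big)\le C2^n\Lambda/W\le C .
\]
We also have $\norm{\Delta Y}_\infty\le C2^n$. Taking the Laplacian in~\eqref{eq:high} therefore shows
\[
\norm{\Delta V}_{L^\infty(B_{1/4})}\le C,\qquad\norm{\Delta V}_\infty\le C2^n .
\]
The function $V$ lies in $H^2(\R^d)$ and its Fourier transform is supported in $W\Sigma$. With the measure of Lemma~\ref{lem:mult} we thus have $D^2V(x)=\int\Delta V(x-y/W)\,\mathrm d\mu(y)$ almost everywhere. Splitting this integral at $|y|=W/8$ gives
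\[
\norm{D^2V}_{L^\infty(B_{1/8})}\le C\norm\mu+C2^nW^{-1}\norm\mu_*\le Cn .
\]
Together with~\eqref{eq:low} and~\eqref{eq:high} this proves the claim.
\end{proof}

\subsection{Estimates up to the Boundary}
The Green function $\Gamma$ of $\Omega$ satisfies the classical bounds
\begin{equation}\label{eq:green}
0\le\Gamma(x,z)\le C\min\{\delta(x),\delta(z)\}\,|x-z|^{1-d},\qquad|\nabla_x\Gamma(x,z)|\le C|x-z|^{1-d},
\end{equation}
see \citet{gw} for $d\ge3$ and \citet[Chapter~6]{cz} for $d=2$. The function $\Gamma(\cdot,z)$ is harmonic away from $z$ and vanishes on $\partial\Omega$. Local Schauder estimates at the scale $|x-z|$ therefore give $|D_x^k\Gamma(x,z)|\le C\delta(z)|x-z|^{1-d-k}$ for $k\le3$. Note that $L\asymp\delta$. It follows that
\begin{equation}\label{eq:K}
\big|D_x^k\big(\Gamma(x,z)/L(x)\big)\big|\le C\delta(z)\,|x-z|^{-d-k},\qquad k=1,2 .
\end{equation}
For $\delta(x)\ge c|x-z|$ this is the product rule. Otherwise we use boundary coordinates $(y,t)$ with $t=L$, in which $\Gamma/L=\int_0^1\partial_t\Gamma((y,st),z)\,\mathrm ds$.

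\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $u=N-h$, $r=-\Delta v$ and $a=\kappa_p(n)+\log\Lambda$. We normalise $\norm r_{L^p(\Omega)}+\Lambda^{-1}\norm h_{C^3(\overline\Omega)}=1$. Since $u(x)=L(x)^{-1}\int_\Omega\Gamma(x,z)r(z)\,\mathrm dz$, the bounds~\eqref{eq:green} give $\norm u_{L^p(\Omega)}\le C$. By the product rule it suffices to bound $\delta D^2u$ and $\nabla u$ in $L^p(\Omega)$ by $Ca$.

\emph{Step 1: second derivatives.} For $k=1,2$ define
\[
\Phi_k(x)=\int_\Omega\frac{\delta(z)\,|r(z)|}{(\delta(x)+|x-z|)^{d+k}}\,\mathrm dz .
\]
We have $\delta\Phi_2\le\Phi_1$ and $\delta(x)+|x-z|\asymp\delta(z)+|x-z|$. Integrating in $x$ if $p=1$ and in $z$ if $p=\infty$, we find
\begin{equation}\label{eq:Phi}
\norm{\delta\Phi_2}_{L^p(\Omega)}\le C,\qquad
\norm{\Phi_1}_{L^1(\Omega)}\le C\ \text{ if }p=1,\qquad
\Phi_1\le C\log(2+1/\delta)\ \text{ if }p=\infty .
\end{equation}

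Let $x_0\in\Omega$, $\rho=\delta(x_0)/4$ and $B=B_\rho(x_0)$, and write $\lambda B=B_{\lambda\rho}(x_0)$. Split $u=u_1+u_2$ according to $z\in2B$ and $z\notin2B$ in the Green representation. By~\eqref{eq:green}, Young's inequality and the equation $L\Delta u_1=-r-2\nabla L\cdot\nabla u_1-u_1\Delta L$ on $B$,
\begin{equation}\label{eq:near}
\rho^{-1}\norm{u_1}_{L^p(B)}+\norm{\nabla u_1}_{L^p(B)}+\rho\norm{\Delta u_1}_{L^p(B)}\le C\norm r_{L^p(2B)} .
\end{equation}
By~\eqref{eq:K},
\begin{equation}\label{eq:far}
\sup_B|D^ku_2|\le C\inf_B\Phi_k,\qquad k=1,2 .
\end{equation}
Let $\ell$ be the first order Taylor polynomial of $u_2$ at $x_0$. The function $y\mapsto\rho^{-1}(u-\ell)(x_0+\rho y)$ is the difference of an element of $\cR_{n+1}$ and the function $\rho^{-1}(h(x_0+\rho y)-h(x_0))$, whose $C^3(\overline{B_1})$ norm is at most $C\Lambda$. We apply Proposition~\ref{prop:int} to it and use~\eqref{eq:near} and~\eqref{eq:far}. After scaling back this gives
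\[
\norm{\delta D^2u}_{L^p(\frac18B)}\le Ca\,\big\lVert\,|r|+\delta\Phi_2+1\,\big\rVert_{L^p(2B)} .
\]
Choose a Whitney family of such balls, for which the balls $\frac18B$ cover $\Omega$ and the balls $2B$ have bounded overlap. With~\eqref{eq:Phi} we obtain $\norm{\delta D^2u}_{L^p(\Omega)}\le Ca$.

For $p=1$, the same cover and \eqref{eq:Phi}--\eqref{eq:far} give $\norm{\nabla u}_{L^1(\Omega)}\le C$, which finishes the proof. From now on let $p=\infty$. So far we know that
\begin{equation}\label{eq:known}
|D^2u|\le Ca/\delta,\qquad|\nabla u|\le C\log(2+1/\delta),\qquad|\nabla L\cdot\nabla u|\le Ca ,
\end{equation}
where the last bound follows from $2\nabla L\cdot\nabla u=-r-L\Delta u-u\Delta L$.

Put $t_0=c(8^n\Lambda)^{-9}$ with a small constant $c=c(\Omega,L)$. Where $\delta\ge t_0$, the second bound in~\eqref{eq:known} gives $|\nabla u|\le Ca$. After a translation, every other point has the form $t\nu$ with $0<t<t_0$, where $0\in\partial\Omega$ and $\nu$ is the inner unit normal at $0$. The quantity $\nu\cdot\nabla L(t\nu)$ is bounded away from zero. By the third bound in~\eqref{eq:known} it therefore remains to prove
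\begin{equation}\label{eq:tang}
|\partial_eu(t\nu)|\le Ca\qquad\text{for all unit vectors }e\perp\nu\text{ and all }0<t\le t_0 .
\end{equation}

\emph{Step 2: near the boundary, $\nabla u$ varies slowly in the direction $e$.} Fix $t\le t_0$ and let $H=\partial_iu$ be a partial derivative. We claim that there is a Lipschitz function $\tilde H$ with
\begin{equation}\label{eq:slow}
|H-\tilde H|+t\,|\partial_e\tilde H|\le C8^n\Lambda\,t^{1/9}\qquad\text{on }B_{t/2}(t\nu).
\end{equation}
Call an index $j$ \emph{grazing} if $|w_j\cdot e|\le t^{1/4}|w_j\cdot\nu|$. Put $S=t^{7/8}$. For $s\in[0,S]$ we can choose vectors $y_j(s)\in w_j^\perp$ of the form
\[
y_j(s)=\begin{cases}s(e+\lambda_j\nu)\ \text{ with }|\lambda_j|\le t^{1/4}&\text{if $j$ is grazing},\\
S(\nu+\lambda_je)\ \text{ with }|\lambda_j|\le t^{-1/4}&\text{otherwise}.\end{cases}
\]
Then $|y_j|\le2t^{5/8}$. For $J\subseteq\{1,\dots,n\}$ write $y_J=\sum_{j\in J}y_j$. Set $\tilde y_J=|J|se$ if all indices in $J$ are grazing, and $\tilde y_J=y_J$ otherwise. Then $|y_J-\tilde y_J|\le nt^{9/8}$.

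The choice of $t_0$ makes $nt^{1/8}$ small. Hence, for $x\in B_{t/2}(t\nu)$, all points $x+y_J$ and $x+\tilde y_J$ lie in the convex set
\[
\Pi=\{x'\mid|x'|\le4nt^{5/8},\ x'\cdot\nu\ge t/4\}.
\]
The signed distance to $\partial\Omega$ is $x'\cdot\nu+O(|x'|^2)$, and $|x'|^2\le16(nt^{1/8})^2t$ on $\Pi$. So $\Pi\subseteq\Omega$ and $\delta(x')\ge x'\cdot\nu/2$ on $\Pi$. By~\eqref{eq:known}, $H$ has Lipschitz constant at most $Ca/t$ on $\Pi$, and $|H|\le C\log(1/t)$ there.

The product of the difference operators with steps $y_1,\dots,y_n$ annihilates $\partial_iN$. Since $H=\partial_iN-\partial_ih$, this gives
\[
\Big|\sum_J(-1)^{|J|}H(x+y_J)\Big|\le C2^n\Lambda\,t^{5/8}.
\]
We now define
\[
\tilde H(x)=\sum_{J\ne\emptyset}(-1)^{|J|+1}\frac1S\int_0^SH(x+\tilde y_J(s))\,\mathrm ds
\]
and obtain $|H-\tilde H|\le C2^n(\Lambda t^{5/8}+na\,t^{1/8})$.

It remains to differentiate the terms of $\tilde H$. If $J$ contains an index that is not grazing, then $(x+\tilde y_J)\cdot\nu\ge S$, and the gradient of this term is at most $Ca/S$. If all indices in $J$ are grazing, then the derivative of this term in the direction $e$ has modulus
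\[
\frac{|H(x+|J|Se)-H(x)|}{|J|S}\le\frac{C\log(1/t)}S .
\]
Thus $t|\partial_e\tilde H|\le C2^n(a+\log(1/t))t^{1/8}$. As $na\le C4^n\Lambda$, the claim~\eqref{eq:slow} follows.

\emph{Step 3: integration along the normal.} Fix $\omega\in C_c^\infty(B_{1/2})$ with integral one, and put $\Psi(t)=\int\partial_eu(t(\nu+y))\,\omega(y)\,\mathrm dy$. Then
\[
t\Psi'(t)=\sum_{i=1}^d\int t\,(\partial_e\partial_iu)(t(\nu+y))\,(\nu+y)_i\,\omega(y)\,\mathrm dy .
\]
We insert $\partial_iu=\tilde H+(H-\tilde H)$ and integrate by parts in $y$ in the second term. By~\eqref{eq:slow} this gives $|t\Psi'(t)|\le C8^n\Lambda t^{1/9}$ for all $t\le t_0$. Hence
\[
|\Psi(t)-\Psi(t_0)|\le C8^n\Lambda\,t_0^{1/9}\le C .
\]
By~\eqref{eq:known} we have $|\Psi(t_0)|\le C\log(1/t_0)\le Ca$ and $|\partial_eu(t\nu)-\Psi(t)|\le Ca$. This proves~\eqref{eq:tang}, and with it the proposition.
\end{proof}

\end{document}
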